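# The adversarial stochastic shortest path problem with drifting transition probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in loop-free stochastic shortest path problems with adversarial rewards and unknown transition probabilities that drift. Between two episodes, each next-state distribution may move by at most $\rho$ in total variation, and the learner knows the bound $\rho$. Regret over $T$ episodes is measured against the best fixed policy. Rates are stated up to factors polynomial in $\log T$ and in the numbers of states and actions. Restarting existing algorithms gives regret $\sqrt T+\rho^{1/3}T$. We show that the optimal rate is $\sqrt T+\rho T$. The upper bound holds with high probability against an adaptive adversary, and the learner needs to see only its path and its total reward in each episode. The algorithm takes exponential time. We also give an efficient algorithm that sees the rewards along its path and has expected regret $\sqrt T+\sqrt\rho\,T$ against an oblivious adversary. If learning parities with noise is hard, no polynomial-time algorithm improves this exponent of $\rho$.

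## 1 Introduction

This paper concerns regret guarantees for reinforcement learning in environments that can be modeled only in part. Neu, György and Szepesvári (2012) divide such an environment into two components. One is a finite Markov decision process (MDP) with unknown transition probabilities. The other is an autonomous process $(y_t)$ about which nothing is assumed. They proved that regret of order $\sqrt T$ is attainable in episodic problems, provided that the autonomous process affects *only the rewards*. Jin et al. (2020) extended this to bandit feedback, and Li and Tsuchiya (2026) and Zhang (2026) obtained the optimal dependence on the size of the MDP.

The proviso is restrictive. In inventory management, the economy that sets the prices also shifts the demand, and demand is part of the dynamics. But the proviso cannot simply be dropped. Yu and Mannor (2009) allowed arbitrary changes in the transitions and obtained bounds linear in $T$. It is now known that sublinear regret in that generality requires a number of episodes exponential in the episode length (Tian et al., 2021; see also Wang et al., 2026).

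We study the case where the autonomous process moves the rewards arbitrarily and the dynamics *slowly*, by at most $\rho$ per episode. The transition function can then be tracked only to accuracy about $\rho^{1/3}$. The same exponent governs non-stationary stochastic problems in which the learner competes with the best policy of each episode (Besbes et al., 2014; Mao et al., 2021; Wei and Luo, 2021). With adversarial rewards the benchmark is the best fixed policy, and we ask whether the tracking error must still be paid.

The closest result for our setting is due to Jin et al. (2023). Their regret is of order $\sqrt T+C$, where $C$ is the cumulative distance of the transition functions from a single fixed one. Drift can make $C$ linear in $T$ already at $\rho=1/T$, and restarting their algorithm gives $\sqrt T+\rho^{1/3}T$. Schlisselberg et al. (2026) allow arbitrary transitions at a few steps of each episode. Radanovic et al. (2019) consider drift caused by a second agent. With a known model and an observed partner, they obtain regret of order $T^{1/4}+\rho^{3/7}T$. Table 1 lists the results for adversarial rewards and unknown transitions.

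| paper | feedback | transitions | polynomial time | regret |
|---|---|---|---|---|
| Neu et al. (2012) | full | fixed | yes | $\sqrt T$ |
| Jin et al. (2020) | bandit | fixed | yes | $\sqrt T$ |
| Jin et al. (2023) | bandit | corrupted | yes | $\sqrt T+C$ |
| the same, restarted | bandit | drifting | yes | $\sqrt T+\rho^{1/3}T$ |
| this paper | total reward | drifting | no | $\sqrt T+\rho T$ |
| this paper | bandit | drifting | yes | $\sqrt T+\sqrt\rho\,T$ |

Table 1: Regret bounds up to factors polynomial in the size of the MDP and in $\log T$. In the last three rows $\rho$ is known.

### 1.1 Our contributions

Our main result is that drift of known speed $\rho$ costs only order $\rho$ per episode (Theorem 1). Regret therefore remains of order $\sqrt T$ up to $\rho=T^{-1/2}$, a speed at which the dynamics can be entirely replaced $\sqrt T$ times. The restart bound gives this only up to $\rho=T^{-3/2}$. The theorem also covers varying speeds and rougher, Hölder-continuous motion, as long as the learner is given bounds on the motion. The rate $\sqrt T+\rho T$ is optimal among guarantees polynomial in the size of the MDP (Theorem 2). The polynomial factors in our bound are large, and we have not optimized them.

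We then determine the price for efficient algorithms. A simple method has regret of order $\sqrt T+\sqrt\rho\,T$ against an oblivious adversary (Theorem 3). The exponent $1/2$ is optimal in polynomial time if learning parities with noise is hard (Theorem 4). Under that assumption, drift separates the statistical and computational rates, which agree when the dynamics is fixed.

The idea behind Theorem 1 is to change how confidence intervals enter the regret. Optimistic algorithms pay the sum of the interval widths along the learner's paths. We construct a value estimate that pays only the sum of their *cubes*, which turns the tracking error $\rho^{1/3}$ into $\rho$.

The construction has several antecedents. Cancelling successive orders of a plug-in bias is the principle of higher-order influence functions (Robins et al., 2008). For fixed dynamics, Li and Tsuchiya (2026) and Zhang (2026) correct the first-order error. Our estimate combines the least-squares estimates of linear bandits (Dani et al., 2007) with conditional importance weighting (Rowland et al., 2020). Its treatment of unreliable transitions is related to that of Schlisselberg et al. (2026).

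## 2 Problem formulation

We use the loop-free stochastic shortest path (SSP) model of Neu et al. (2012), with a transition function that depends on the episode.

- The finite state space $\mathcal X$ is a disjoint union of layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$.
- The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$.
- For $x\in\mathcal X_l$ with $l<L$, the distribution $P_t(\cdot|x,a)$ is supported on $\mathcal X_{l+1}$.
- The rewards satisfy $r_t(x,a)\in[0,1]$.

Before episode $t=1,\dots,T$, where $T\ge2$, an adversary chooses $P_t$, $r_t$ and a number $\rho_t\ge0$. An *adaptive* adversary may use everything that happened in earlier episodes. An *oblivious* one fixes all its choices in advance. The learner then travels from $x_0$ to $x_L$ under $P_t$ and observes its path. At the end of the episode it is told $\rho_t$, together with one of the following:

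- all of $r_t$ (*full information*);
- the rewards on its path (*bandit feedback*);
- the sum of the rewards on its path (*total-reward feedback*).

Let $\|P-P'\|$ be the largest total variation distance between $P(\cdot|x,a)$ and $P'(\cdot|x,a)$ over all pairs $(x,a)$.

**Drift condition.** For a known integer $p\ge1$,
$$\|P_t-P_s\|^p\le\rho_{s+1}+\dots+\rho_t\qquad\text{for all }s<t.\tag{1}$$

Write $\omega_t=\rho_2+\dots+\rho_t$ and $\Delta=\omega_T$. In the basic case $p=1$ and every $\rho_t$ equals a known $\rho\in[0,1]$. We then call the problem *$\rho$-drifting*, and $\Delta\le\rho T$.

The general condition has a natural reading. Suppose $P_t$ is an unknown $1$-Lipschitz function of an autonomous state $y_t$ that is revealed after each episode. Then (1) holds with $p=1$ and $\rho_t=\operatorname{dist}(y_{t-1},y_t)$, so $\Delta$ is the distance traveled by the autonomous state. The case $p=2$ allows displacement proportional to the square root of the elapsed time.

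## 3 Tools for SSPs

Let $\Pi$ be the set of policies $\pi:\mathcal X\to\mathcal A$. Let $v_t(\pi)$ be the expected total reward of $\pi$ under $P_t$ and $r_t$. If the learner follows $\pi_t$ in episode $t$, its regret is
$$R_T=\max_{\pi\in\Pi}\sum_{t=1}^T\bigl(v_t(\pi)-v_t(\pi_t)\bigr).$$
No state is visited twice in an episode, so a randomized Markov policy is a mixture of members of $\Pi$. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given the earlier episodes and $(P_t,r_t,\rho_t)$.

The letter $z$ denotes a pair $(x,a)$ with $x\ne x_L$. An *edge* is a triple $e=(x,a,x')$ with $x'$ in the layer after $x$. Its source is $z_e=(x,a)$, and $P(e)=P(x'|x,a)$. Let $N\le|\mathcal X|^2|\mathcal A|$ be the number of edges.

We identify a path $u$ with its set of $L$ edges and put $P(u)=\prod_{e\in u}P(e)$. Let $\pi(u)=1$ if every action on $u$ agrees with $\pi$, and $\pi(u)=0$ otherwise. We use the normalized losses
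$$\ell_t(u)=\frac1L\sum_{e\in u}\bigl(1-r_t(z_e)\bigr),\qquad 
\ell_t(\pi)=\sum_u\pi(u)P_t(u)\ell_t(u)=1-\frac{v_t(\pi)}L .$$

If the learner draws its policy from a distribution $q$, its path has law $\bar q(u)P_t(u)$, where $\bar q(u)=\sum_\pi q(\pi)\pi(u)$. Multiplying the observed loss by the *likelihood ratio* $\pi(u)/\bar q(u)$ gives an unbiased estimate of $\ell_t(\pi)$ for every $P_t$. Its variance, however, can be as large as $|\mathcal A|^L$.

At the other extreme, one can ignore the drift within blocks of $n$ episodes and restart the algorithm of Jin et al. (2023) in each block. This costs order $\sqrt n+\rho n^2$ per block, and $n=\rho^{-2/3}$ gives the rate in Table 1.

Our estimate lies between these two. For $k\ge2$, let $\mathcal H$ be the linear span of the functions $u\mapsto\mathbb I\{F\subseteq u\}$, where $F$ ranges over sets of at most $k$ edges. This space contains the constants and has dimension at most $d=N^k$. We will replace the likelihood ratio by a projection onto $\mathcal H$.

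## 4 The algorithm: exponential weights with projected likelihood ratios

Algorithm 1, called EWPL, keeps a distribution over $\Pi$ and updates it multiplicatively. Its loss estimates are signed and may be large. The update therefore uses a soft truncation in the manner of Catoni (2012) and a variance bonus in the manner of Auer et al. (2002).

> **Algorithm 1 (EWPL).**
>
> **Input:** the layered state space, $\mathcal A$, $T$, the exponent $p$, and $\delta\in(0,1)$.
>
> **Initialization:** Let $q_1$ be uniform on $\Pi$. Set $k=p+2$, $d=N^k$, $J=\lceil\log_2T\rceil$ and
> $$\iota=\ln\frac{4NT}\delta,\qquad\Lambda=\ln\frac{5|\Pi|}\delta,\qquad\eta=\min\Bigl\{1,\sqrt{\tfrac{\Lambda}{75JdT}}\Bigr\}.$$
>
> **For** $t=1,\dots,T$:
>
> 1. Draw $\pi_t\sim q_t$ and follow it. Observe the path $u_t$, its loss $\ell_t(u_t)$, and $\rho_t$.
> 2. Compute $\hat P_t$ and $\epsilon_t$ from the paths of the *earlier* episodes (Section 4.1).
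> 3. For every $\pi$, compute $\hat\ell_t(\pi)$ and $\sigma_t^2(\pi)$ by (4) and (5). Put $s_t(\pi)=\eta\sigma_t^2(\pi)/2$.
> 4. Set $q_{t+1}(\pi)\propto q_t(\pi)f_t(\pi)$, where $f_t(\pi)=1$ if $s_t(\pi)>1$, and otherwise
> $$f_t(\pi)=e^{\eta s_t(\pi)}\Bigl(\sqrt{1+\eta^2\hat\ell_t(\pi)^2}-\eta\hat\ell_t(\pi)\Bigr).$$

The following is our main result. Appendix A gives the bound with explicit constants.

**Theorem 1.** *Assume (1), with $\rho_t$ revealed after episode $t$. Against any adaptive adversary and with total-reward feedback, EWPL satisfies, with probability at least $1-\delta$,*
$$R_T\le\bigl(|\mathcal X||\mathcal A|\ln(T/\delta)\bigr)^{O(p)}\,\bigl(\sqrt T+\Delta\bigr).$$
*In particular, for $\rho$-drifting problems $R_T\le\operatorname{poly}\bigl(|\mathcal X|,|\mathcal A|,\ln(T/\delta)\bigr)(\sqrt T+\rho T)$.*

### 4.1 Confidence intervals for the drifting transition function

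Each pair has its own sliding window. Suppose that before episode $t$ the pair $z$ was visited in episodes $t_1<\dots<t_i$. Let $n_t(z)$ be the largest $n\in\{1,\dots,i\}$ with
$$\omega_t-\omega_{t_{i-n+1}}\le n^{-p/2},\tag{2}$$
and let $n_t(z)=0$ if there is none. Let $\hat P_t(\cdot|z)$ be the empirical distribution of the next state over the last $n_t(z)$ visits. If $n_t(z)=0$, take the uniform distribution on the next layer. Set
$$\epsilon_t(z)=3\sqrt{\frac{\iota}{n_t(z)+1}} .$$
Call episode $t$ *good* if
$$|P_t(e)-\hat P_t(e)|\le\epsilon_t(z_e)\quad\text{for every edge }e.\tag{3}$$
Whether episode $t$ is good is determined before $\pi_t$ is drawn.

**Lemma 1.** *With probability at least $1-\delta/5$, every episode is good.*

The proof is in Appendix B.

### 4.2 Projected likelihood ratios

We describe the construction for one episode and omit the index $t$.

Call an edge *light* if $\hat P(e)<1/N$, and *heavy* otherwise. For a path $u$, put
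$$\epsilon(u)=\max_{e\in u}\epsilon(z_e),\qquad h(u)=\prod_{e\in u,\ e\text{ heavy}}\hat P(e).$$
The path is *charted* if $LN\epsilon(u)\le1/2$. Its *level* $\lambda(u)$ is then the smallest member of $\{2^{-1},\dots,2^{-J}\}$ that is at least $LN\epsilon(u)$.

Partition the charted paths into *cells*. Two paths lie in the same cell if they have the same level and the same set of light edges. For a cell $c$, denote these by $\lambda_c$ and $S_c$.

The partition has two purposes. The probability of a light edge may be unknown even up to a constant factor, but within a cell it is a factor common to all paths. Separating the levels stops the error on poorly known paths from spreading to well-known ones.

On each cell $c$, put $\nu(u)=\bar q(u)h(u)$, which is positive, and define
$$\langle f,f'\rangle_c=\sum_{u\in c}\nu(u)f(u)f'(u).$$
On $c$, let $w^\pi$ be the orthogonal projection of the function $\pi(u)/\bar q(u)$ onto the restriction of $\mathcal H$ to $c$. The loss estimate is
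$$\hat\ell(\pi)=\begin{cases}w^\pi(u_t)\,\ell(u_t)-4\lambda(u_t)^k\,|w^\pi(u_t)|&\text{if }u_t\text{ is charted},\\0&\text{otherwise.}\end{cases}\tag{4}$$
Its second moment will be bounded by
$$\sigma^2(\pi)=8\sum_c(2/N)^{|S_c|}\,\|w^\pi\|_c^2.\tag{5}$$
Neither quantity requires knowledge of $P_t$.

### 4.3 Optimality and computation

The next theorem shows that the term $\rho T$ is necessary.

**Theorem 2.** *For every $L\ge10$ there is a layered state space with $|\mathcal X|\le2L^4$ and two actions with the following property. For every $\rho\in(0,1]$, every $T$ and every learner with full information, some oblivious $\rho$-drifting problem has*
$$\mathbb E R_T\ge\tfrac1{10}\min\bigl\{\lfloor\rho T/4\rfloor,\ 2^{L-10}\bigr\}.$$

Take $L=\lceil\log_2T\rceil+10$, and recall the $\Omega(\sqrt T)$ lower bound for two experts (Cesa-Bianchi and Lugosi, 2006, Section 3.7). It follows that any general bound of the form $\operatorname{poly}(|\mathcal X|,|\mathcal A|,\ln T)\,f(\rho,T)$ must have $f(\rho,T)\ge(\sqrt T+\rho T)/\operatorname{polylog}T$.

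EWPL enumerates policies and paths. The next two theorems describe what can be done without such enumeration.

**Theorem 3.** *For oblivious $\rho$-drifting problems with bandit feedback, Algorithm 2 in Appendix D uses $O(|\mathcal X||\mathcal A|)$ arithmetic operations per episode and satisfies*
$$\mathbb ER_T\le L^2\bigl(10|\mathcal X||\mathcal A|+L\ln(T|\mathcal A|)\bigr)\bigl(\sqrt T+\sqrt\rho\,T\bigr).$$

We use the following form of the *learning parity with noise* (LPN) assumption (Blum et al., 1993). Draw $s$ uniformly from $\mathbb F_2^m$. Consider independent samples $(\xi,y)$, where $\xi$ is uniform on $\mathbb F_2^m$ and $y$ is $\langle\xi,s\rangle$ flipped with probability $1/4$. The assumption is that no randomized $\operatorname{poly}(m)$-time algorithm distinguishes such samples from uniform ones with advantage $1/16$ for all large $m$.

**Theorem 4.** *Assume LPN and let $c>0$. No learner running in time polynomial in $|\mathcal X|$, $|\mathcal A|$ and $T$ satisfies*
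$$\mathbb ER_T\le\operatorname{poly}(|\mathcal X|,|\mathcal A|,\ln T)\,\bigl(T^{1-c}+\rho^{1/2+c}\,T\bigr)$$
*on all oblivious $\rho$-drifting problems. This holds even with full information and with all transition functions given in advance.*

Theorems 2, 3 and 4 are proved in Appendices C, D and E.

## 5 Analysis

We first study a single good episode and omit the index $t$. The first lemma collects the properties of the projection. Write $\nu(c)=\sum_{u\in c}\nu(u)$.

**Lemma 2.** *For every cell $c$:*

1. $\sum_{u\in c}\nu(u)w^\pi(u)f(u)=\sum_{u\in c}\pi(u)h(u)f(u)$ *for all $\pi\in\Pi$ and $f\in\mathcal H$.*
2. $\sum_\pi q(\pi)w^\pi(u)=1$ *for all $u\in c$.*
3. $\sum_\pi q(\pi)\|w^\pi\|_c^2\le d$.
4. $\sum_\pi q(\pi)\sum_{u\in c}\nu(u)|w^\pi(u)|\le\sqrt d\,\nu(c)$.

*Proof.* Part 1 is the defining property of the projection. Part 2 holds because the likelihood ratios average to the constant $1$, which lies in $\mathcal H$.

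Let $m^\pi=\sum_{u\in c}\pi(u)h(u)$, so that $\sum_\pi q(\pi)m^\pi=\nu(c)$. We claim that $m^\pi\le1$. Extend a partial path one layer at a time. In a layer containing an edge of $S_c$, there is at most one continuation, and its factor in $h$ is $1$. In any other layer, $\pi$ fixes the action, and the factors $\hat P(e)$ sum to at most $1$. This proves the claim.

Let $(\phi_i)$ be an orthonormal basis of the restriction of $\mathcal H$ to $c$, and put
$$D^\pi=\sum_i\sum_{u\in c}\pi(u)h(u)\phi_i(u)^2.$$
Then $\sum_\pi q(\pi)D^\pi=\sum_i\|\phi_i\|_c^2\le d$. By part 1 and the Cauchy–Schwarz inequality,
$$\|w^\pi\|_c^2=\sum_i\Bigl(\sum_{u\in c}\pi(u)h(u)\phi_i(u)\Bigr)^2\le m^\pi D^\pi .$$
This gives part 3. Applying Cauchy–Schwarz twice more bounds the left side of part 4 by
$$\sqrt{\nu(c)}\,\sum_\pi q(\pi)\sqrt{m^\pi D^\pi}\le\nu(c)\sqrt d.\qquad\square$$

Next we factor the true path probabilities. Put $\theta_e=P(e)/\hat P(e)-1$ for heavy edges and $\theta_e=0$ for light edges. For $u\in c$,
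$$P(u)=\alpha_c\,h(u)\,g(u),\qquad\text{where }\ \alpha_c=\prod_{e\in S_c}P(e),\quad g(u)=\prod_{e\in u}(1+\theta_e).$$
Hence $\mathbb P_t(u_t=u)=\alpha_c\nu(u)g(u)$.

By (3), every edge of $u$ has $|\theta_e|\le N\epsilon(u)\le\lambda_c/L$. Every light edge of $u$ has $P(e)\le1/N+\epsilon(u)\le2/N$. Since $\lambda_c\le1/2$, we obtain
$$\tfrac12\le g(u)\le2,\qquad\alpha_c\le(2/N)^{|S_c|}.\tag{6}$$

The following lemma shows that the estimate is optimistic for every policy.

**Lemma 3.** *In a good episode, $\mathbb E_t\hat\ell(\pi)\le\ell(\pi)$ for all $\pi\in\Pi$.*

*Proof.* Truncate the expansion of $g$ by setting
$$\tilde g(u)=\sum_{F\subseteq u,\ |F|<k}\ \prod_{e\in F}\theta_e .$$
For $u\in c$,
$$|g(u)-\tilde g(u)|\le\sum_{i\ge k}\binom Li\Bigl(\frac{\lambda_c}L\Bigr)^i\le\sum_{i\ge k}\frac{\lambda_c^i}{i!}\le\lambda_c^k.$$
The loss $\ell(u)$ is a sum over the edges of $u$, so $\ell\tilde g\in\mathcal H$. By part 1 of Lemma 2, the contribution of $\ell\tilde g$ cancels in the following difference:
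$$\begin{aligned}
&\mathbb E_t\bigl[w^\pi(u_t)\ell(u_t)\,\mathbb I\{u_t\in c\}\bigr]-\sum_{u\in c}\pi(u)P(u)\ell(u)\\
&\qquad=\alpha_c\sum_{u\in c}\bigl(\nu(u)w^\pi(u)-\pi(u)h(u)\bigr)\,\ell(u)\bigl(g(u)-\tilde g(u)\bigr)\\
&\qquad\le\alpha_c\lambda_c^k\sum_{u\in c}\bigl(\nu(u)|w^\pi(u)|+\pi(u)h(u)\bigr).
\end{aligned}$$
Part 1 with $f=1$ gives $\sum_{u\in c}\pi(u)h(u)\le\sum_{u\in c}\nu(u)|w^\pi(u)|$. Since $g\ge1/2$, the difference is at most
$$2\alpha_c\lambda_c^k\sum_{u\in c}\nu(u)|w^\pi(u)|\le4\lambda_c^k\,\mathbb E_t\bigl[|w^\pi(u_t)|\,\mathbb I\{u_t\in c\}\bigr].$$
This is the expected amount subtracted in (4) on the cell $c$. Summing over cells bounds $\mathbb E_t\hat\ell(\pi)$ by the contribution of the charted paths to $\ell(\pi)$. The other paths contribute a nonnegative amount. $\square$

An individual policy may be underestimated by a large amount. On average over the learner's own distribution, however, both the bias and the variance are small. Define
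$$b(u)=\begin{cases}16\sqrt d\,\lambda(u)^k&\text{if }u\text{ is charted},\\1&\text{otherwise.}\end{cases}$$

**Lemma 4.** *In a good episode, $\mathbb E_t\hat\ell(\pi)^2\le\sigma^2(\pi)$ for all $\pi$. Moreover,*
$$\sum_\pi q(\pi)\sigma^2(\pi)\le60Jd,\qquad\sum_\pi q(\pi)\bigl(\ell(\pi)-\mathbb E_t\hat\ell(\pi)\bigr)\le\mathbb E_tb(u_t).$$

*Proof.* Since $4\lambda^k\le1$, we have $|\hat\ell(\pi)|\le2|w^\pi(u_t)|$ on charted paths. The first claim follows from (5) and (6).

Each set of edges equals $S_c$ for at most $J$ cells. Therefore
$$\sum_c(2/N)^{|S_c|}\le J(1+2/N)^N\le e^2J.$$
Part 3 of Lemma 2 now gives the second claim, since $8e^2<60$.

For the third claim, note that $\sum_\pi q(\pi)\ell(\pi)=\mathbb E_t\ell(u_t)$. By part 2 of Lemma 2, the left side of the claim is at most
$$\mathbb P_t(u_t\text{ is not charted})+4\sum_c\lambda_c^k\sum_\pi q(\pi)\,\mathbb E_t\bigl[|w^\pi(u_t)|\,\mathbb I\{u_t\in c\}\bigr].$$
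By (6) and part 4 of Lemma 2, the sum over $\pi$ is at most
$$2\alpha_c\sqrt d\,\nu(c)\le4\sqrt d\,\mathbb P_t(u_t\in c).\qquad\square$$

We now restore the index $t$ and analyze the multiplicative update. The resulting bound depends on the dynamics only through the confidence widths.

**Lemma 5.** *Outside an event of probability at most $4\delta/5$, if every episode is good then*
$$\frac{R_T}L\le36\sqrt{JdT\Lambda}+120\sqrt d\,\Bigl(\Lambda+\sum_{t=1}^T\bigl(2LN\epsilon_t(u_t)\bigr)^k\Bigr).$$

*Proof.* If $\eta=1$, the right side exceeds $T$ and the claim is trivial. Assume $\eta<1$, and put
$$\bar\ell_t=\sum_\pi q_t(\pi)\ell_t(\pi),\qquad F_t=\sum_\pi q_t(\pi)f_t(\pi).$$
We first show that in a good episode
$$\mathbb E_t\frac1{f_t(\pi)}\le e^{\eta\ell_t(\pi)},\qquad
\mathbb E_tF_t\le\exp\bigl(-\eta\bar\ell_t+3\eta\,\mathbb E_tb_t(u_t)+150\eta^2Jd\bigr).\tag{7}$$

Fix $\pi$. Write $s=s_t(\pi)$ and $\beta=\ell_t(\pi)-\mathbb E_t\hat\ell_t(\pi)$, which is nonnegative by Lemma 3. Suppose first that $s\le1$. The numbers $\sqrt{1+x^2}\pm x$ are reciprocals of each other and are at most $1\pm x+x^2/2$. By Lemma 4,
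$$\mathbb E_t\frac1{f_t(\pi)}\le e^{-\eta s}\bigl(1+\eta\ell_t(\pi)+\eta s\bigr)\le e^{\eta\ell_t(\pi)}.$$
Using $e^{\eta s}\le1+2\eta s\le3$, we also get
$$\mathbb E_tf_t(\pi)\le e^{\eta s}\bigl(1-\eta\ell_t(\pi)+\eta\beta+\eta s\bigr)\le1-\eta\ell_t(\pi)+3\eta\beta+5\eta s.$$
If $s>1$, then $f_t(\pi)=1$ and both final bounds hold trivially. Averaging the second over $q_t$ and applying Lemma 4 proves (7).

We use the following consequence of Markov's inequality. If positive adapted variables $Y_t$ satisfy $\mathbb E_tY_t\le1$, then $\sum_t\ln Y_t\le\ln(1/\delta')$ with probability at least $1-\delta'$.

Apply this to each variable in (7) divided by its bound, taking $Y_t=1$ in episodes that are not good. Use $\delta'=\delta/(5|\Pi|)$ for each policy and $\delta'=\delta/5$ for $F_t$. Since $q_{T+1}(\pi)\le1$, we also have
$$\sum_t\ln f_t(\pi)\le\ln|\Pi|+\sum_t\ln F_t.$$
Hence, outside an event of probability $2\delta/5$, if all episodes are good then every $\pi$ satisfies
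$$\sum_t\bigl(\bar\ell_t-\ell_t(\pi)\bigr)\le\frac{2\Lambda}\eta+150\eta JdT+3\sum_t\mathbb E_tb_t(u_t).\tag{8}$$
The first two terms on the right sum to $4\sqrt{75JdT\Lambda}\le35\sqrt{JdT\Lambda}$.

By the Hoeffding–Azuma inequality, $\sum_t(\ell_t(\pi_t)-\bar\ell_t)\le\sqrt{T\Lambda}$ with probability at least $1-\delta/5$.

It remains to treat the last term of (8). The variable $B_t=b_t(u_t)/(4\sqrt d)$ lies in $[0,1]$, so $\mathbb E_te^{-B_t}\le e^{-\mathbb E_tB_t/2}$. Therefore, with probability at least $1-\delta/5$,
$$\sum_t\mathbb E_tb_t(u_t)\le2\sum_tb_t(u_t)+8\sqrt d\,\Lambda .$$
A charted path has $\lambda(u)\le\max\{2LN\epsilon_t(u),1/T\}$, and any other path has $2LN\epsilon_t(u)>1$. In both cases
$$b_t(u)\le16\sqrt d\,\bigl((2LN\epsilon_t(u))^k+1/T\bigr).$$
Substituting these bounds in (8) and using $\Lambda\ge1$ finishes the proof. $\square$

The last lemma explains the choice $k=p+2$. At this power the widths sum to the total drift, up to logarithmic factors, however the visits are spread over time.

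**Lemma 6.** *For every pair $z$,*
$$\sum_{t:\ u_t\text{ visits }z}\bigl(n_t(z)+1\bigr)^{-k/2}\le3+\Delta\ln(eT).$$

*Proof.* Let $t_1<t_2<\cdots$ be the episodes that visit $z$, and put $\Delta_j=\omega_{t_{j+1}}-\omega_{t_j}$. Then $\sum_j\Delta_j\le\Delta$.

Consider episode $t_{i+1}$ and let $n=n_{t_{i+1}}(z)$. If $n=i$, the summand is at most $(i+1)^{-3/2}$. These terms sum to less than $3$.

If $n<i$, then (2) fails for $n+1$, which means $(n+1)^{-p/2}<\sum_{j=i-n}^i\Delta_j$. Since $k/2=1+p/2$,
$$(n+1)^{-k/2}\le\frac1{n+1}\sum_{j=i-n}^i\Delta_j\le\sum_{j=1}^i\frac{\Delta_j}{i-j+1}.$$
After summing over $i$, the coefficient of each $\Delta_j$ is at most $1+\ln T$. $\square$

Theorem 1 follows from Lemmas 1, 5 and 6, as shown in Appendix A.

## 6 Conclusions and future work

We have allowed the unmodeled part of the environment to move the dynamics as well as the rewards. Up to polynomial factors, drift of known speed $\rho$ costs $\rho$ per episode. Under the LPN assumption, the best exponent of $\rho$ for efficient learners is $1/2$. Both costs are below the error $\rho^{1/3}$ with which the dynamics can be tracked. Lemma 5 explains why the first is possible: a learner that competes with a fixed policy can pay for a power of its confidence widths, at the cost of a larger polynomial factor.

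Three questions remain. Our algorithms must be given bounds on the drift, and we do not know whether the same rates are attainable without them. The best dependence on $|\mathcal X|$, $|\mathcal A|$ and $L$ is not determined here. Finally, our computational results cover only $p=1$.

## A The detailed bound

**Theorem 5.** *Under the assumptions of Theorem 1 and with the parameters of Algorithm 1, with probability at least $1-\delta$,*
$$R_T\le36L\sqrt{JN^kT\Lambda}+120LN^{k/2}\Bigl(\Lambda+\bigl(6LN\sqrt\iota\bigr)^k|\mathcal X||\mathcal A|\bigl(3+\Delta\ln(eT)\bigr)\Bigr).$$

*Proof.* By Lemma 6,
$$\sum_t\epsilon_t(u_t)^k\le\sum_t\sum_{e\in u_t}\epsilon_t(z_e)^k\le(3\sqrt\iota)^k|\mathcal X||\mathcal A|\bigl(3+\Delta\ln(eT)\bigr).$$
Substitute this in Lemma 5 and apply Lemma 1. $\square$

Theorem 1 follows because $k=p+2$, $L\le|\mathcal X|$, $N\le|\mathcal X|^2|\mathcal A|$ and $\ln|\Pi|\le|\mathcal X|\ln|\mathcal A|$.

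## B Proof of Lemma 1

Fix an edge $e$, and let $t_j$ be the episode of the $j$-th visit to $z_e$. Put $Y_j=\mathbb I\{e\in u_{t_j}\}-P_{t_j}(e)$, with $Y_j=0$ if that visit never occurs. Given everything that precedes the transition at that visit, $Y_j$ has mean zero and lies in an interval of length one.

By the Hoeffding–Azuma inequality, for fixed $1\le n\le i\le T$,
$$\Bigl|\sum_{j=i-n+1}^iY_j\Bigr|\le\sqrt{n\iota}$$
except with probability $2e^{-2\iota}$. There are at most $NT^2$ triples $(e,i,n)$, and $2NT^2e^{-2\iota}\le\delta/5$.

Suppose all these inequalities hold, and let $n=n_t(z_e)\ge1$. By (1) and (2), every visit $j$ in the window has $|P_{t_j}(e)-P_t(e)|\le n^{-1/2}$. Hence
$$|\hat P_t(e)-P_t(e)|\le2\sqrt{\iota/n}\le\epsilon_t(z_e).$$
If $n=0$, then $\epsilon_t(z_e)\ge1$ and (3) is trivial. $\square$

## C Proof of Theorem 2

As in Tian et al. (2021), we hide a good action sequence behind randomly relabeled states. The parity gadget follows Abbasi-Yadkori et al. (2013). A slowly changing gadget may be visited several times before it is replaced, so we send each visit through randomly chosen copies of its states.

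**The gadget.** Let $m=L-2$, $W=m^3$, $n=\lceil1/\rho\rceil$ and $\mathcal A=\mathbb F_2$. Each layer $i=1,\dots,m$ has the states $(j,b)\in\{1,\dots,W\}\times\mathbb F_2$ and one idle state. We call $j$ the *copy*. Layer $m+1$ has the states $0$ and $1$ and an idle state, all leading to $x_L$. Earlier idle states lead to the next idle state. Thus $|\mathcal X|=2m^4+m+5\le2L^4$.

A gadget is specified by a vector $\xi\in\mathbb F_2^m$ and bits $\kappa_{i,j}$. At state $(j,b)$ of layer $i$, action $a$ determines
$$b'=b+\kappa_{i,j}+\xi_ia.$$
If $i<m$, the next state is $(j',b'+\kappa_{i+1,j'})$ with $j'$ uniform. If $i=m$, the next state is $b'$.

When the gadget is *open*, either action at $x_0$ *enters* it with probability $1/n$, at a state $(j,\kappa_{1,j})$ with $j$ uniform. Otherwise, and always when the gadget is *closed*, the next state is idle. An entry that plays $a=(a_1,\dots,a_m)$ sees the bit $\kappa_{i,j}+\sum_{i'<i}\xi_{i'}a_{i'}$ in layer $i$ and arrives at $\langle\xi,a\rangle$ in layer $m+1$.

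**The sequence.** Draw $s\in\mathbb F_2^m$ uniformly. Use
$$K=\min\{\lfloor\rho T/4\rfloor,\,2^{m-8}\}$$
periods of $2n$ episodes each. They fit into $T$ episodes because $n\le2/\rho$. Each period has its own independent uniform $(\xi,\kappa)$.

In the first $n$ episodes of a period, the gadget is closed and all rewards are zero. Its transition probabilities move linearly from those of the previous gadget to the new ones, and stay constant in the first period. In the last $n$ episodes the gadget is open. The only reward is then $1$, given at the state $y=\langle\xi,s\rangle$ of layer $m+1$. After the last period the dynamics is frozen and the rewards are zero.

Every next-state distribution moves by at most $1/n\le\rho$ per episode. The policy that plays $s_i$ in layer $i$ is rewarded on every entry. The expected regret is therefore at least the expected number of the learner's entries that miss $y$. We tell the learner $y$ at the start of each period, which determines all reward functions of that period.

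**Reduction to linear queries.** The observations of a period can be generated without drawing $\kappa$:

- On the first arrival at a given copy in a given layer, show a fresh uniform bit.
- On a repeat arrival there, show the first bit plus $\sum_{i'<i}\xi_{i'}(a_{i'}+a'_{i'})$. Here $i$ is the layer, and $a$ and $a'$ are the actions of the current and the first visitor.
- In layer $m+1$, show $\langle\xi,a\rangle$.

Thus $\xi$ is accessed only through linear queries. Their number $M$ is the number of entries plus the number of repeat arrivals.

Consider the *null experiment*, in which each $y$ is instead an independent uniform bit. Suppose $s$ lies outside the span of the current period's queries, including the one being asked. Then the two experiments behave identically. In both, $y$ is uniform, a query in the span of the earlier queries has a determined answer, and any other query has a fresh uniform answer.

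We can therefore couple the experiments so that they agree until $s$ falls in such a span. In the null experiment $s$ is independent of all queries. Hence the coupling fails with probability at most $K\,\mathbb E\min\{1,2^{M-m}\}$.

The number $E$ of entries in a period is binomial with parameters $n$ and $1/n$. So $\mathbb E2^E\le e$ and $\mathbb P(E>m)\le e2^{-m}$. Given any value $E\le m$, there are at most $m^2$ arrivals, and each is a repeat with conditional probability at most $m/W=m^{-2}$. This gives $\mathbb E[2^M\mid E]\le e\,2^E$. The coupling thus fails with probability at most
$$K(e+e^2)2^{-m}<0.05.$$

**Conclusion.** A period contains an entry with probability at least $1-1/e$. In the null experiment, the actions of the first entry are independent of $\xi$, even given $y$. If $y=1$, that entry misses with probability at least $1/2$. So each period contains a miss with probability at least $(1-1/e)/4>0.15$ in the null experiment, and at least $0.1$ in the real one.

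The expected regret, averaged over our random sequence, is at least $K/10$. Some fixed sequence attains this value. $\square$

## D An efficient algorithm and the proof of Theorem 3

The algorithm keeps the most recent one-step cost estimate of each pair and lets it decay. An estimate stays in use until the next visit, so the waiting time acts as an importance weight.

This is the idea of geometric resampling (Neu and Bartók, 2016), used for fixed dynamics by Kulkarni et al. (2026) and Li and Tsuchiya (2026). Levy et al. (2026) give another model-free method for fixed dynamics. We combine it with fixed share (Herbster and Warmuth, 1998). Charging the regret to the movement of the comparator's state distribution follows Radanovic et al. (2019) and Erez et al. (2023).

Put $c_t=1-r_t$ and $\gamma=\sqrt{1/T+\rho}$, so that $\gamma T\le\sqrt T+\sqrt\rho\,T$. If $4L\gamma\ge1$, any learner has $R_T\le LT\le4L^2\gamma T$, and the theorem holds. Assume $4L\gamma<1$.

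> **Algorithm 2.**
>
> **Initialization:** Let $\eta=\gamma/L$ and $Q_1=0$. Let $\pi_1(\cdot|x)$ be uniform for every $x$.
>
> **For** $t=1,\dots,T$:
>
> 1. Put $U_t(x)=\sum_a\pi_t(a|x)Q_t(x,a)$ and $U_t(x_L)=0$. Follow the randomized policy $\pi_t$.
> 2. For each traversed edge $(x,a,x')$, set $\tilde Q_t(x,a)=c_t(x,a)+U_t(x')$. At all other pairs, set $\tilde Q_t=Q_t$.
> 3. Set $Q_{t+1}=(1-4L\gamma)\tilde Q_t$ and
> $$\pi_{t+1}(a|x)=\Bigl(1-\frac1T\Bigr)\pi_t(a|x)\Bigl(1+\eta\bigl(U_t(x)-Q_t(x,a)\bigr)\Bigr)+\frac1{T|\mathcal A|}.$$

By induction, $Q_t$, $\tilde Q_t$ and $U_t$ take values in $[0,L-l]$ on layer $l$, and each $\pi_t(\cdot|x)$ is a distribution.

Let $\mu_t(z)$ be the probability that $\pi_t$ visits $z$ under $P_t$. Let $\mu_t^*(z)$ be the same probability for the best fixed policy. Set $P_{T+1}=P_T$ and
$$G_t(z)=c_t(z)+\sum_{x'}P_t(x'|z)U_t(x').$$
Then, entrywise,
$$\mathbb E_t\tilde Q_t=(1-\mu_t)Q_t+\mu_tG_t.\tag{9}$$
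Regard $U_t$ as a function of pairs, and let $\langle\cdot,\cdot\rangle$ sum over pairs. Telescoping along a path gives
$$\langle\mu,G_t-U_t\rangle=\langle\mu,c_t\rangle-U_t(x_0)\qquad\text{for }\mu\in\{\mu_t,\mu_t^*\}.\tag{10}$$

**The learner's cost.** Since $\langle\mu_t,Q_t\rangle=\langle\mu_t,U_t\rangle$, equations (9) and (10) give
$$\langle\mu_t,c_t\rangle-U_t(x_0)=\mathbb E_t\sum_z\bigl(\tilde Q_t(z)-Q_t(z)\bigr).$$
Also $\tilde Q_t\le Q_{t+1}+4L^2\gamma$. Summing over $t$ and using $\gamma T\ge1$,
$$\mathbb E\sum_t\bigl(\langle\mu_t,c_t\rangle-U_t(x_0)\bigr)\le|\mathcal X||\mathcal A|(L+4L^2\gamma T)\le5L^2|\mathcal X||\mathcal A|\gamma T.\tag{11}$$

**The comparator's cost.** The update gives $\pi_{t+1}\ge(1-2\gamma)\pi_t$. Replacing $P_t$ by $P_{t+1}$ moves the path law of any policy by at most $L\rho\le L\gamma^2$ in total variation. Therefore
$$\mu_{t+1}+\gamma\ge(1-2L\gamma)\mu_t-L\gamma^2+\gamma\ge(1-3L\gamma)(\mu_t+\gamma).$$
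Define $\Phi_t=(1+\gamma)Q_t/(\mu_t+\gamma)$. Since $(1+\gamma)(1-4L\gamma)\le1-3L\gamma$, we have $\Phi_{t+1}\le\tilde Q_t/(\mu_t+\gamma)$. By (9),
$$\mathbb E_t\Phi_{t+1}\le\frac{(1-\mu_t)Q_t+\mu_tG_t}{\mu_t+\gamma}\le\Phi_t-Q_t+G_t.\tag{12}$$

Next use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $-\ln(1-1/T)\le2/T\le2\gamma^2$. These give
$$U_t(x)-Q_t(x,a)\le\frac1\eta\ln\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}+3L\gamma.\tag{13}$$

Let $\Psi_t(x,a)=\Phi_t(x,a)-\eta^{-1}\ln\pi_t(a|x)$. It lies in $[0,B]$, where $B=(L/\gamma)\bigl(2+\ln(T|\mathcal A|)\bigr)$. Adding (12) and (13) yields
$$U_t-G_t\le\Psi_t-\mathbb E_t\Psi_{t+1}+3L\gamma.$$
The comparator's path law moves by at most $L\rho$ per episode, so $\langle\mu_t^*-\mu_{t-1}^*,\Psi_t\rangle\le L^2B\rho$. By (10) and summation by parts,
$$\begin{aligned}
\mathbb E\sum_t\bigl(U_t(x_0)-\langle\mu_t^*,c_t\rangle\bigr)&\le LB+L^2B\rho T+3L^2\gamma T\\
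&\le\bigl(L^3(2+\ln(T|\mathcal A|))+3L^2\bigr)\gamma T,
\end{aligned}$$
where we used $1+\rho T=\gamma^2T$. Add (11) and use $2L+3\le5|\mathcal X||\mathcal A|$. $\square$

## E Proof of Theorem 4

Abbasi-Yadkori et al. (2013) and Radanovic et al. (2019) use parities to prove hardness for rapidly changing dynamics. Under slow drift, the learner sees each parity instance for many episodes. We therefore make the reward signal too weak to reveal the label within that time.

**The reduction.** Let $L=m+1$ and $\mathcal A=\mathbb F_2$. Layers $1,\dots,m$ are copies of $\mathbb F_2$, and $x_0$ is identified with $0$. For $\xi\in\mathbb F_2^m$, let $P^\xi$ send state $b$ of layer $i-1$ under action $a$ to state $b+\xi_ia$ of layer $i$. The actions $a_1,\dots,a_m$ then lead to $\langle\xi,a\rangle$.

Let $n$ be a power of $4$, and put $\rho=1/n$ and $\varepsilon=1/(16\sqrt n)$. Given samples $(\xi^j,y^j)$ for $j=1,\dots,K$, simulate $T=2nK$ episodes in $K$ periods.

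- In the first $n$ episodes of period $j$, the rewards are zero. The dynamics moves linearly from $P^{\xi^{j-1}}$ to $P^{\xi^j}$, where $\xi^0=\xi^1$.
- The last $n$ episodes are *paying*, and the dynamics is $P^{\xi^j}$. In each of them, independently draw a bit $\zeta_t$ that equals $y^j$ with probability $1/2+\varepsilon$. The only reward is $1$, at state $\zeta_t$ of layer $m$.

Conditionally on the samples and the bits $\zeta_t$, this is an oblivious $\rho$-drifting problem.

The distinguisher runs the learner and picks a paying episode uniformly at random. It accepts if the learner's state in layer $m$ equals the label $y^j$ of that period. Let $G$ be the acceptance probability.

**Uniform samples.** The learner's only information about $y^j$ consists of at most $n$ of the bits $\zeta_t$. The relative entropy between Bernoulli distributions with means $1/2\pm\varepsilon$ is at most $16\varepsilon^2$. By Pinsker's inequality, the laws of these bits under the two labels are within $\sqrt{8n}\,\varepsilon<1/4$ in total variation. Hence $G\le5/8$.

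**Noisy parity samples.** The learner's expected total reward is $nK(1/2-\varepsilon+2\varepsilon G)$. The policy that plays $s_i$ at step $i$ earns the same expression with $3/4$ in place of $G$. Therefore
$$\mathbb ER_T\ge\varepsilon T\,(3/4-G).$$

Suppose the learner satisfies the bound in the theorem. When $\ln T\le m$ and $m$ is large, the polynomial factor is at most $m^C$ for a constant $C$. Choose $n$ and $K$ polynomial in $m$ such that
$$n^c\ge512\,m^C,\qquad T\ge n^{1+1/(2c)}.$$
Then $\ln T\le m$ for all large $m$, and
$$\frac34-G\le16\,m^C\bigl(\sqrt n\,T^{-c}+n^{-c}\bigr)\le32\,m^Cn^{-c}\le\frac1{16}.$$
Thus $G\ge11/16$. The distinguisher runs in time polynomial in $m$ and has advantage at least $1/16$, contradicting the LPN assumption. $\square$
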